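# THE LIMIT DISTRIBUTION OF THE PENALIZED LIKELIHOOD ESTIMATE OF THE MODE OF A SYMMETRIC UNIMODAL DENSITY

Claude

*Autonomous unpublished manuscript*

*Abstract:* A penalty on the height at the mode allows a unimodal density and its mode to be estimated together by maximum likelihood. We find the limit distribution of the estimated mode in the spherically symmetric model on $\mathbb R^d$. The true density is assumed positive, strictly unimodal and smooth away from the mode, with a regular peak and regular tails; the normal, Laplace, logistic and Student densities qualify. The penalty parameter lies between a fixed negative power of $n$ and $n^{-1/2}$. On the scale $n^{-4/9}$, the profile log-likelihood ratio divided by $n^{1/9}$ converges to Lévy's Brownian motion with a parabolic drift. Hence $n^{4/9}$ times the estimation error converges to the maximizer of this process, which for $d=1$ is a multiple of Chernoff's random variable. The likelihood ratio statistic divided by $n^{1/9}$ also has a limit law, and confidence sets with chi-squared calibration have coverage tending to zero. A corresponding limit is proved for linear regression with such errors and bounded covariates.

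*Key words and phrases:* Bessel process, Chernoff's distribution, excess mass, maximum penalized likelihood, profile likelihood, unimodal density estimation.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f(x)=g(|x-\mu|)$ on $\mathbb R^d$, where the mode $\mu$ and the nonincreasing function $g$ are unknown. For $d=1$ this is the classical symmetric unimodal location model. When $\mu$ is known, maximum likelihood reduces to the monotone density problem of Grenander (1956). When $\mu$ is free, a spike can be placed on any observation and there is no maximum.

Woodroofe and Sun (1993) controlled the spike of a monotone density estimate by penalizing its height. Meyer (2001) used this penalty to estimate a unimodal density and its mode in a single maximization, and proved both estimates consistent. Bickel and Fan (1996) instead placed the mode at an observation and dropped that observation from the likelihood. Neither paper gives a limit distribution for the likelihood estimate of the mode.

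Without symmetry, the minimax rate for a mode with nonzero curvature is $n^{-1/5}$ (Has'minskii (1979)). With symmetry, the coordinatewise median already has rate $n^{-1/2}$, and on the line the information bound can be attained without knowing $g$ (Stone (1975)). Laha (2021) and Wang and Gao (2026) study adaptive location estimators under shape restrictions. One might therefore expect a quadratic profile likelihood and a normal limit, as in Murphy and van der Vaart (2000).

The difficulty is that the parameter sits inside an unsmoothed monotone function. The same happens in the binary choice model (Cosslett (1983)), in current status regression, and in the monotone single index model. For the last two, Murphy, van der Vaart and Wellner (1999) and Balabdaoui, Durot and Jankowski (2019) bound the error of the joint optimizer by $O_p(n^{-1/3})$. Groeneboom and Hendrickx (2018) obtain normal limits by replacing the maximization with score equations. We know of no published limit law for a joint optimizer of this kind.

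We obtain such a law for the mode. Under the conditions in Sections 2 and 3, the result for $d=1$ is

$$n^{4/9}(\hat\mu_n-\mu)\Rightarrow c\,\frac{\big\{\int (f'^2/f)^{2/3}\big\}^{1/3}}{\big\{\int f'^2/f\big\}^{2/3}}\ \arg\max_h\{\mathbb B(h)-h^2\},$$

where $\mathbb B$ is a two-sided Brownian motion and $c$ is a universal constant.

The exponent can be explained informally. The fitted density has about $n^{1/3}$ steps, each of height about $n^{-1/3}$. Moving the center by $\delta$ changes the number of observations inside a step by a random amount of order $(n\delta)^{1/2}$. The total effect on the log-likelihood is of order $n^{1/3}\delta^{1/2}$, and this matches the systematic loss $n\delta^2$ at $\delta=n^{-4/9}$. The limit law needs more than this count, because the steps also move, and their movement has an effect of the same order.

Section 2 writes the profile likelihood as an integral of excess masses. Section 3 states the limit theorems, and Section 4 gives examples. Proofs are in Section 5.

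## 2. Symmetric Penalized Estimator

Let $v(r)$ be the volume of a ball of radius $r$, and let $\mathcal G$ be the set of nonincreasing $\phi:[0,\infty)\to[0,\infty)$ with $\int\phi\,dv=1$. With the penalty of Meyer (2001), the profile log-likelihood is

$$\ell_n(\theta)=\sup_{\phi\in\mathcal G}\Big\{\sum_{j=1}^n\log\phi(|X_j-\theta|)-n\alpha\phi(0)\Big\}.\tag{1}$$

It is at most $n\log(1/\alpha)$. We let $\hat\mu_n$ be a maximizer or, more generally, any estimator with

$$\ell_n(\hat\mu_n)\ge\sup_\theta\ell_n(\theta)-o_p(n^{1/9}).\tag{2}$$

The penalty parameter $\alpha=\alpha_n$ is required to satisfy

$$0<\alpha\le n^{-1/2},\qquad \log(1/\alpha)=O(\log n).\tag{3}$$

This includes the values $n^{-3/5}$ and $n^{-2/3}$ used by Meyer.

Put $N_\theta(r)=\#\{j:|X_j-\theta|\le r\}$. For a level $a>0$, define

$$M_\theta(a)=\max_{r\ge0}\{N_\theta(r)-nav(r)\},\qquad M_\theta^+(a)=(M_\theta(a)-na\alpha)_+,$$

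and let $H_\theta=\max_r N_\theta(r)/\{n(\alpha+v(r))\}$. Thus $M_\theta(a)$ is an excess mass in the sense of Müller and Sawitzki (1991), and $H_\theta$ is the analogue of Meyer's penalized height. The connection between excess mass and order restricted likelihood is known; see Groeneboom (1985) and Polonik (1998). We need the following form of it.

**Proposition 1.** *Let*

$$\Lambda_n(\theta)=n+\int_0^\infty\big[M^+_\theta(a)-n1\{a<1\}\big]\frac{da}{a}.\tag{4}$$

*If $\alpha H_\theta<1$, then*
$$0\le\Lambda_n(\theta)-\ell_n(\theta)\le\frac n2\Big(\frac{\alpha H_\theta}{1-\alpha H_\theta}\Big)^2.$$

Under (3) this bound is $O_p(1)$ uniformly in $\theta$. We can therefore study one maximum at each level, without tracking the steps of the fitted density.

## 3. Estimation of the Mode

We assume that $g$ is positive and continuous on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$. We also assume that $\psi=-g'/g$ satisfies, for some $\beta\ge1$, $\gamma\ge0$ and $C<\infty$,

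$$\begin{gathered}\psi(r)>0\ \text{ and }\ |\psi'(r)|\le C\psi(r)/r\ \text{ for } r>0,\qquad \psi(r)\asymp r^{\beta-1}\ \text{ as } r\to0,\\ \psi(r)\asymp r^{\gamma-1}\ \text{ as } r\to\infty,\qquad \liminf_{r\to\infty}r\psi(r)>d.\end{gathered}\tag{5}$$

We refer to all these assumptions as (5). Let $p=v'g$ be the density of $|X_1-\mu|$, and put

$$\iota=p\psi^2,\qquad I_q=\int_0^\infty\iota(r)^q\,dr.$$

The function $\iota$ is bounded and is $O(r^{-3-c})$ at infinity for some $c>0$. Hence $I_q<\infty$ for $q\ge1/3$. The Fisher information for each coordinate of $\mu$ is $I_1/d$.

Two universal quantities enter the limit. For a two-sided Brownian motion $B$, let $\tau_s$ maximize $B(x)+sx-x^2/2$. The first quantity is

$$\lambda=\int_{-\infty}^\infty P(\tau_s=\tau_0)\,ds.$$

The second describes the movement of one step. Let $\pi$ be a symmetric probability on the closed unit ball of $\mathbb R^k$ with nonsingular covariance, and let $\omega,\omega'$ be independent with law $\pi$. For $h\in\mathbb R^k$, let $G_h$ be the continuous, centered, stationary Gaussian process with

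$$EG_h(0)G_h(x)=\tfrac12E|x+h\cdot(\omega-\omega')|-\tfrac12|x|.$$

Let $(R(x))_{x\ge0}$ and $(R(-x))_{x\ge0}$ be three-dimensional Bessel processes started at zero, independent of each other and of $G_h$. Define

$$\xi_h=\sup_x\Big\{G_h(x)-\int R(x+h\cdot\omega)\,\pi(d\omega)\Big\},\qquad\kappa(h)=E\xi_h^2.\tag{6}$$

**Proposition 2.** *We have $0<\lambda<\infty$ and $E\xi_h=0$. The function $\kappa$ is finite, continuous, positively homogeneous of degree one, and positive off the origin.*

When $\pi$ is uniform on the unit sphere of $\mathbb R^d$, it follows that $\lambda\kappa(h)=c_d|h|$, where $c_d\in(0,\infty)$ depends only on $d$. Put $\sigma^2=c_dI_{2/3}$.

Let $\mathbb B$ be Lévy's Brownian motion on $\mathbb R^d$, the centered Gaussian process with $\mathbb B(0)=0$ and $E\{\mathbb B(h)-\mathbb B(h')\}^2=|h-h'|$. Let $\mathbb C_d$ and $\mathbb M_d$ be the maximizer and the maximum of $\mathbb B(h)-|h|^2$. The law of $\mathbb C_1$ is that of Chernoff (1964).

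**Theorem 1.** *Under* (3) *and* (5)*, in the topology of uniform convergence on compact sets,*

$$n^{-1/9}\{\ell_n(\mu+n^{-4/9}h)-\ell_n(\mu)\}\Rightarrow\sigma\mathbb B(h)-\frac{I_1}{2d}|h|^2.$$

**Theorem 2.** *Under* (2)*,* (3) *and* (5)*, jointly,*

$$n^{4/9}(\hat\mu_n-\mu)\Rightarrow\Big(\frac{2d\sigma}{I_1}\Big)^{2/3}\mathbb C_d,\qquad n^{-1/9}\{\sup\ell_n-\ell_n(\mu)\}\Rightarrow\Big(\frac{2d\sigma^4}{I_1}\Big)^{1/3}\mathbb M_d.$$

The limits do not depend on $\alpha$. The estimator has asymptotic efficiency zero relative to the coordinatewise median.

**Corollary 1.** *Under* (3) *and* (5)*, if $z_n=o(n^{1/9})$, the set $\{\theta:\ell_n(\theta)\ge\sup\ell_n-z_n\}$ contains $\mu$ with probability tending to zero.*

**Proof.** The law of the iterated logarithm gives $\mathbb M_d>0$ almost surely.

The estimators of Bickel and Fan (1996) also have symmetric versions. Let $\mathcal L_j=\sup_{\phi\in\mathcal G}\prod_{i\ne j}\phi(|X_i-X_j|)$. The modified likelihood estimator is the $X_j$ with the largest $\mathcal L_j$, and the "Bayes" estimator is $\sum\mathcal L_jX_j/\sum\mathcal L_j$.

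**Corollary 2.** *Under* (5)*, if $d\le2$, both estimators have the same limit law as $\hat\mu_n$.*

For $d\ge3$, the nearest observation is at distance of order $n^{-1/d}$ from $\mu$. The modified likelihood estimator is then slower than the penalized one.

Theorems 1 and 2 are special cases of a result for regression. Suppose that $(Z_j,X_j)$ are i.i.d. and $X_j=Z_j\theta_0+\varepsilon_j$. Here $\varepsilon_j$ has density $g(|\cdot|)$, and $Z_j$ is a bounded $d\times k$ matrix independent of $\varepsilon_j$. By rescaling we take its operator norm to be at most one. Replace $X_j-\theta$ by $X_j-Z_j\theta$ throughout Section 2, and let $\pi$ be the law of $Z^\top\varepsilon/|\varepsilon|$.

**Theorem 3.** *Assume* (3) *and* (5)*, and let $\Sigma=EZ^\top Z$ be nonsingular. There is a continuous centered Gaussian process $\mathbb G$ with $\mathbb G(0)=0$ and $E\{\mathbb G(h)-\mathbb G(h')\}^2=\lambda I_{2/3}\kappa(h-h')$. In the topology of uniform convergence on compact sets,*

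$$\mathbb L_n(h):=n^{-1/9}\{\ell_n(\theta_0+n^{-4/9}h)-\ell_n(\theta_0)\}\Rightarrow\mathbb L(h):=\mathbb G(h)-\frac{I_1}{2d}h^\top\Sigma h.$$

*If $\hat\theta_n$ satisfies* (2)*, then $(n^{4/9}(\hat\theta_n-\theta_0),\sup\mathbb L_n)\Rightarrow(\arg\max\mathbb L,\max\mathbb L)$.*

## 4. Examples

Condition (5) holds in every dimension for the Student densities and for $g(r)\propto\exp(-r^\beta)$ with $\beta\ge1$. For $d=1$, the limit of $n^{4/9}(\hat\mu_n-\mu)$ is $c_1^{1/3}S\,\mathbb C_1$, where $S=(4I_{2/3}/I_1^2)^{1/3}$. Table 1 gives $S$ for four standard densities.

Table 1. Constants in the limit law for $d=1$.

| Density | $(\beta,\gamma)$ | $I_1$ | $I_{2/3}$ | $S$ |
|---|---|---|---|---|
| normal | (2, 2) | 1 | $(4\pi)^{-1/3}3^{7/6}\Gamma(7/6)$ | 1.79 |
| Laplace | (1, 1) | 1 | $3/2$ | 1.82 |
| logistic | (2, 1) | 1/3 | $2^{-2/3}\mathrm B(7/6,2/3)$ | 3.12 |
| Cauchy | (2, 0) | 1/2 | $2\pi^{1/3}/3$ | 2.50 |

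We have not evaluated $c_d$ numerically. The usual score term is smaller than the Brownian term only by a factor $n^{-1/18}$, so the limit may be a poor approximation at moderate $n$. Densities with bounded support or with cusps of order $\beta<1$ are not covered.

## 5. Proofs

Constants $c,C>0$ may change from line to line, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

**Proof of Proposition 1.** Let $\phi$ be nonincreasing, integrable with respect to $v$, and positive at each $|X_j-\theta|$. Put

$$\Psi(\phi)=n+\sum_j\log\phi(|X_j-\theta|)-n\int\phi\,dv-n\alpha\phi(0).$$

Write $r_a=\sup\{r:\phi(r)>a\}$. Since $\log y=\int_0^\infty(1\{a<y\}-1\{a<1\})\,da/a$,

$$\Psi(\phi)=n+\int_0^\infty\Big[\#\{j:\phi(|X_j-\theta|)>a\}-na(v(r_a)+\alpha)1\{a<\phi(0)\}-n1\{a<1\}\Big]\frac{da}a\le\Lambda_n(\theta).$$

The largest maximizer $r^*(a)$ in $M_\theta(a)$ is a nonincreasing step function of $a$. Also $M_\theta^+(a)>0$ exactly when $a<H_\theta$. Equality therefore holds for $\phi^*(r)=\sup\{a<H_\theta:r^*(a)\ge r\}$, with $\sup\emptyset=0$.

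For $\phi\in\mathcal G$,

$$\max_{y>0}\Psi(y\phi)=\sum_j\log\phi(|X_j-\theta|)-n\log(1+\alpha\phi(0)).$$

This gives $\ell_n\le\Lambda_n$. Since $\phi^*$ is optimal among its multiples, $\int\phi^*dv=1-\alpha H_\theta$. For the other inequality, evaluate (1) at $\phi^*/(1-\alpha H_\theta)$ and use $y-\log(1+y)\le y^2/2$. ∎

**Proof of Proposition 2.** We introduce the Gaussian model that will approximate $M_\theta(a)$. Let $\mathcal W$ be white noise on $\mathbb R\times\mathbb R^k$ with control measure $dy\,\pi(d\omega)$. Put

$$B_h(x)=\mathcal W\big(1\{y\le x+h\cdot\omega\}-1\{y\le0\}\big),$$
$$D_h(s)=\max_x\{B_h(x)+sx-x^2/2\}-\max_x\{B_0(x)+sx-x^2/2\}.$$

Each $B_h-B_h(0)$ is a two-sided Brownian motion, so $ED_h(s)=0$. Invariance under shifts in $y$ shows that $D_h$ is stationary in $s$. Invariance under $y\mapsto y-h'\cdot\omega$ gives

$$(B_h-B_{h'}(0),\,B_{h'}-B_{h'}(0))\overset{\mathcal D}=(B_{h-h'},B_0),\qquad D_h-D_{h'}\overset{\mathcal D}=D_{h-h'}.\tag{7}$$

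Let $Y_s(x)=B_0(x)+sx-x^2/2$, with maximizer $\tau_s$. The maximizer is almost surely unique, and $P(|\tau_s-s|>K)\le Ce^{-cK^3}$ (Groeneboom (1989)). Write $\Gamma_h(s)=ED_h(0)D_h(s)$.

**Lemma 1.** *For $|h|\le1/4$, we have $\|D_h(s)\|_4\le C|h|^{1/2}$ and $|\Gamma_h(s)|\le C|h|e^{-c|s|}$.*

**Proof.** Put $\eta=|h|>0$. Call $x$ a peak of a function if it maximizes the function on $[x-2,x+2]$. For $K\ge1$, let $\Xi_K$ be the supremum of $|B_h(x)-B_0(x)|$ over those $x\in[-K,K]$ that are peaks of $B_0(x)-x^2/2$ or of $B_h(x)-x^2/2$. We claim that

$$E\Xi_K^8\le CK^5\eta^4.\tag{8}$$

By (7), it suffices to consider peaks of $Y_0$. Let $O_j$ be the oscillation of $B_0$ on $[(j-1)\eta,(j+2)\eta]$ plus the supremum of $|B_h-B_0|$ on $[j\eta,(j+1)\eta]$. It depends only on the noise over the first interval, and $\|O_j\|_q\le C_q\eta^{1/2}$.

A peak in $[j\eta,(j+1)\eta]\cap[-K,K]$ forces

$$B_0((j+2)\eta+y)-B_0((j+2)\eta)\le O_j+(K+1)(y+2\eta),\qquad0\le y\le1,$$

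and the corresponding inequality to the left of $(j-1)\eta$. These two Brownian pieces are independent of each other and of $O_j$. For $m,z\ge0$, with $\Phi$ the normal distribution function,

$$P\Big(\sup_{0\le y\le1}\{B(y)-my\}\le z\Big)=\Phi(m+z)-e^{-2mz}\Phi(m-z)\le(1+2m)z.$$

Index $j$ therefore contributes at most $CK^2E\{O_j^8(O_j+K\eta)^2\}\le CK^4\eta^5$. Summing over the $O(K/\eta)$ indices proves (8).

Let $K^*$ be the least positive integer such that both maximizers in $D_h(0)$ lie in $[-K^*,K^*]$. Then $|D_h(0)|\le\Xi_{K^*}$. For integers $K\ge0$, Hölder's inequality gives

$$\|D_h(0)1\{K^*>K\}\|_4\le\sum_{l>K}\|\Xi_l\|_8P(K^*=l)^{1/8}\le C\eta^{1/2}e^{-cK}.$$

Taking $K=0$ proves the first assertion.

Now let $D^K$ be the difference of the two maxima over $[-K-2,K+2]$ if both are attained in $[-K,K]$, and zero otherwise. It depends only on the noise over $|y|\le K+3$. It equals $D_h(0)$ when $K^*\le K$, and $|D^K|\le\Xi_K$. Hence $\|D_h(0)-D^K\|_2\le C\eta^{1/2}e^{-cK}$. For large $|s|$, approximate both $D_h(0)$ and $D_h(s)$ in this way with $K=\lfloor|s|/2\rfloor-4$. The two approximations are independent, and the second assertion follows. ∎

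**Lemma 2.** *For a unit vector $u$, we have $E\xi_u=0$ and $\kappa(u)<\infty$. If $h\to0$ and $h/|h|\to u$, then for every $s$,*
$$\Gamma_h(s)/|h|\to\kappa(u)P(\tau_s=\tau_0).$$

**Proof.** By (7) and Lemma 1, we may take $h=\eta u$ with $\eta\downarrow0$. We magnify the path at its maximum, as in Asmussen, Glynn and Pitman (1995).

Write $B_h(x)=\int B_0(x+h\cdot\omega)\pi(d\omega)+G_h(x)$, where

$$G_h(x)=\mathcal W\big(1\{y\le x+h\cdot\omega\}-\pi\{\omega':y\le x+h\cdot\omega'\}\big).$$

This process has the covariance given in Section 3. It is independent of $B_0$, and its range of dependence is at most $2\eta$. Put

$$R^s_\eta(x)=\eta^{-1/2}\{Y_s(\tau_s)-Y_s(\tau_s+\eta x)\},\qquad G^s_\eta(x)=\eta^{-1/2}G_h(\tau_s+\eta x).$$

Given $B_0$, the process $G^s_\eta$ has the law of $G_u$. Since $\pi$ has mean zero,

$$\eta^{-1/2}D_h(s)=\sup_x\Big\{G^s_\eta(x)-\int R^s_\eta(x+u\cdot\omega)\pi(d\omega)\Big\}+O(\eta^{3/2}).\tag{9}$$

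*The path near the maximum.* Given the location of the maximum of Brownian motion on a compact interval $J$, the two sides are independent meanders (Denisov (1984)). The law of a meander is absolutely continuous with respect to that of a three-dimensional Bessel process (Imhof (1984)). By the Cameron–Martin theorem, absolute continuity persists when a smooth drift is added.

Let $\tau$ maximize $Y_s$ on $J$. Using independent randomization, we can thus extend $x\mapsto Y_s(\tau)-Y_s(\tau+x)$ from $J-\tau$ to a process $R^J$ on $\mathbb R$, so that the law of $(\tau,R^J)$ is absolutely continuous with respect to Lebesgue measure times the law of $R$. This pair determines the increments of $B_0$ on $J$ and is independent of those outside $J$.

The scalings $R\mapsto R_\eta=\eta^{-1/2}R(\eta\,\cdot)$ preserve the law of $R$. They are mixing, because Brownian scaling is mixing and each side of $R$ is the norm of a Brownian motion. Hence, for every bounded measurable $\varphi$ and every event $A$ determined by $B_0$,

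$$E\{\varphi(R^J_\eta)1_A\}\to P(A)E\varphi(R).\tag{10}$$

For two disjoint intervals, possibly with different values of $s$, the same statement holds jointly with two independent copies of $R$.

*The maximizer $x_\eta$ in* (9) *is tight.* First, $\eta x_\eta\to0$ in probability. Indeed, $B_h\to B_0$ locally uniformly in probability, the unscaled maximizers are tight, and $\tau_s$ is unique.

When $\tau_s$ is interior to $J$, the processes $R^s_\eta$ and $R^J_\eta$ agree on a neighborhood of zero whose radius is of order $1/\eta$. Apply (10), after integrating out $G^s_\eta$, and let $J$ increase to $\mathbb R$. This bounds $\limsup P(|x_\eta|>K)$ by the probability that the process in braces in (6) reaches its value at zero somewhere in $|x|>K$.

That probability tends to zero as $K\to\infty$. Almost surely, $G_u(x)=O(\sqrt{\log|x|})$ at infinity, whereas $R(x)\ge|x|^{1/3}$ for all large $|x|$ (Dvoretzky and Erdős (1951)). We may therefore restrict (9) to $|x|\le K$ and let $K\to\infty$ at the end.

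*The joint limit.* On $\{\tau_s=\tau_0\}$, we have $G^s_\eta=G^0_\eta$ and $|R^s_\eta(x)-R^0_\eta(x)|=\eta^{1/2}|sx|$. By (10), conditionally on this event, $\eta^{-1/2}(D_h(0),D_h(s))\Rightarrow(\xi_u,\xi_u)$.

The complement is a countable disjoint union of events on which $\tau_0$ and $\tau_s$ are interior to specified disjoint intervals. On the complement, the restrictions of $G^0_\eta$ and $G^s_\eta$ to $[-K,K]$ are independent given $B_0$, once $\eta$ is small. By the joint form of (10), the conditional limit consists of two independent copies of $\xi_u$.

Lemma 1 gives uniform integrability of squares and products. Thus $E\xi_u^2<\infty$ and $E\xi_u=\lim\eta^{-1/2}ED_h(0)=0$. Only the event $\{\tau_s=\tau_0\}$ contributes to the limiting covariance. ∎

**Proof of the Proposition.** Homogeneity follows from Brownian scaling. Lemmas 1 and 2, with (7), give $|\kappa(u)^{1/2}-\kappa(u')^{1/2}|\le C|u-u'|^{1/2}$ for unit vectors. Since $G_u(0)$ is a nondegenerate normal variable independent of $R$, the variable $\xi_u$ is unbounded above. Hence $\kappa(u)>0$.

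The tail bound for $\tau_s$ gives $\lambda<\infty$. By time inversion, $R(x)/|x|\to\infty$ as $x\to0$. Absolute continuity and uniqueness of $\tau_0$ then give $\inf_{x\ne0}\{Y_0(\tau_0)-Y_0(\tau_0+x)\}/|x|>0$ almost surely. So $\tau_s=\tau_0$ for all small $|s|$, and $\lambda>0$. ∎

**Proof of Theorem 3.** Take $\theta_0=0$, write $L=\log n$, and let $n$ be large. We begin with some deterministic estimates and a concentration bound.

Let $b(r)=\min\{r,1/\psi(r)\}$. By (5), when $|r'-r|\le b(r)/2$, each of $v',g,\psi,p,\iota$ changes by a factor $1+O(|r'-r|/b(r))$ between $r$ and $r'$. Also $g$ is Lipschitz, and $p$ is bounded, eventually decreasing, and $O(r^{-1-c})$.

Define $t_1$ by $t_1^{d-1+2\beta}=n^{-2/5}$, and let $t_2$ be the largest solution of $p(t_2)=n^{-2/5}$. Put

$$T=[t_1,t_2],\quad w(t)=(n\iota(t))^{-1/3},\quad U=L^3,\quad W_t=[t-Uw(t),t+Uw(t)],\quad\rho_n=n^{-1/3}L^2.$$

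Functions written without an argument are evaluated at $t$. Uniformly on $T$,

$$p\ge\iota b^2\ge cn^{-2/5},\quad b\ge cn^{-1/5},\quad\psi w\le\frac wb\le Cn^{-2/15},\quad\rho_n\le CL^2w,\quad\int_T\psi\le CL.\tag{11}$$

To check these, note that $\iota b^2\asymp t^{d-1+2\beta}$ for $t\le1$ and $\iota b^2\asymp p$ for $t\ge1$. Further, $t_1\ge n^{-1/5}$, $t_2\le Cn^{2/5}$ and $t_2^\gamma\le CL$.

Let $P$ also denote the law of $(Z,\varepsilon)$. Put $A_\theta(r)=\{|\varepsilon-Z\theta|\le r\}$ and $F_\theta(r)=P(A_\theta(r))$. Since $g$ decreases, $F_\theta\le F_0$. If $|\theta|,|\theta'|\le\rho$ and $\delta=|\theta-\theta'|$, then

$$P(A_\theta(r)\triangle A_{\theta'}(r))\le C\delta v'(r)\sup g,\qquad|F_\theta(r)-F_{\theta'}(r)|\le C\delta\rho\,v'(r)\sup|g'|,\tag{12}$$

with suprema over positive radii within $\rho$ of $r$. Indeed, for fixed $Z$, the two differences of the balls lie in this shell and have equal volumes, at most $C\delta v'(r)$.

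The function $y\mapsto\int_{|x-y|\le r}g(|x|)dx$ has zero gradient at the origin, and its Hessian there is $v'(r)g'(r)/d$ times the identity. Hence, locally uniformly in $r>0$,

$$F_0(r)-F_\theta(r)=\frac{p(r)\psi(r)}{2d}\theta^\top\Sigma\theta+o(|\theta|^2).\tag{13}$$

Extend the sample to an infinite sequence. Let $n'$ be an independent Poisson variable with mean $n$, and let $\Pi$ be the counting measure of the first $n'$ points. Call a counting measure $\Upsilon$ *$m$-regular* if

$$|\Upsilon(A)-mP(A)|\le C\{(mP(A)L)^{1/2}+L\}\tag{14}$$

for all sets $A_\theta(r)$ and all differences of two such sets. These sets form a Vapnik–Chervonenkis class. By the relative deviation inequalities (Boucheron, Bousquet and Lugosi (2005), Theorem 5.1), a sample of size $m\le2n$ is $m$-regular outside an event of probability $n^{-D}$. Here $D$ is arbitrary and $C$ depends on $D$.

Let $\Omega_n$ be the event on which the following hold:

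- $|n'-n|\le C(nL)^{1/2}$ and $\max_{j\le n}|\varepsilon_j|\le n^C$;
- the first $n$ points, the first $n'$ points, and the $|n'-n|$ points between them are each regular for their own sample size.

On $\Omega_n$, the measure $\Pi$ is also $n$-regular. We can arrange $P(\Omega_n^c)\le n^{-D}$ for any fixed $D$. The differences of maxima considered below are bounded by $n'$, so exceptional events of this size have a negligible effect on their moments.

**Lemma 3.** *On $\Omega_n$, let $t\in T$ and $|\theta|\le\rho_n$. If $\Upsilon$ is $m$-regular with $n/2\le m\le2n$, then every maximizer of $\Upsilon(A_\theta(r))-mg(t)v(r)$ lies in $W_t$. Moreover, $M_\theta(g(t))>ng(t)\alpha$.*

**Proof.** Suppose $r>t+Uw$. Put $A=A_\theta(r)\setminus A_\theta(t)$ and $z=mg(t)\{v(r)-v(t)\}$, so that $z\ge cnpUw$. We have $P(A)\le\int_t^rg(x-\rho_n)\,dv(x)$.

The $v$-average of $g(x-\rho_n)$ over $[t,r]$ decreases with $r$. At $r=t+Uw$ it is at most $g(t)(1-\eta)$, where $\eta=c\psi Uw\le1$, by (11). Thus $mP(A)\le z(1-\eta)$. Since $z\eta^2\ge cn\iota U^3w^3=cU^3$, (14) gives $\Upsilon(A)<z$. The objective is therefore smaller at $r$ than at $t$.

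If $r<t-Uw$, the corresponding shell has $mP(A)\ge z(1+\eta)$. Then (14) gives $\Upsilon(A)>z$, with the same conclusion.

Finally, (12), (14) and $\beta\ge1$ give

$$M_\theta(g(t))\ge M_\theta(g(t_1))\ge cnt_1^{d+\beta}-Cn\rho_n^2-C(nL)^{1/2}\ge cn^{3/5}>ng(0)\alpha.\qquad∎$$

Define the localized Poisson quantities

$$Q_\theta(t)=\max_{r\in W_t}\{\Pi(A_\theta(r))-ng(t)v(r)\},\qquad V_n(\theta)=\int_T\{Q_\theta(t)-Q_0(t)\}\psi(t)\,dt.$$

**Lemma 4.** *On $\Omega_n$, we have $\ell_n(\theta)-\ell_n(0)\le-n^{1/3}$ for all $|\theta|>\rho_n$. Uniformly for $|\theta|\le\rho_n$,*

$$\ell_n(\theta)-\ell_n(0)=V_n(\theta)+o(n^{1/9}+n|\theta|^2).$$

**Proof.** By (14), $N_\theta(r)\le2ng(0)v(r)+CL$, so $\alpha H_\theta\le Cn^{-1/2}$. By Proposition 1, it suffices to study $\int(M^+_\theta-M^+_0)\,da/a$.

*Extreme levels.* For $a>g(0)$, (14) gives $M^+_\theta(a)\le\min\{n,CL+CL/(a-g(0))\}$. Also $M^+_\theta(a)=0$ for $a\ge1/\alpha$. These levels contribute $O(L^2)$.

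We always have $M_\theta^+(a)\le n$, and $M_\theta^+(a)\ge n-an^C$ when $|\theta|\le1$. Take $a_0<g(t_2)$ to be a sufficiently small fixed power of $n$. Levels below $a_0$ then contribute at most $1$ for every $\theta$, and at most $1$ in absolute value when $|\theta|\le1$. The remaining range $[a_0,g(0)]$ has $da/a$-measure $O(L)$.

*Distant parameters.* Put $\bar\theta=\min(|\theta|,1)$. By $F_\theta\le F_0$, (12) and (14), at every level

$$M^+_\theta(a)-M^+_0(a)\le\sup_r\{N_\theta(r)-N_0(r)\}_+\le C\{(n\bar\theta L)^{1/2}+L\}.$$

Now let $a=g(t)$ with $1\le t\le2$. The difference

$$\{F_0(t)-av(t)\}-\{F_\theta(r)-av(r)\}$$

is the expected integral of $|g(|x|)-a|$ over $\{|x|\le t\}\triangle\{|x-Z\theta|\le r\}$. Since $g$ is strictly decreasing and $\Sigma$ is nonsingular, it is bounded away from zero whenever $|\theta|+|r-t|$ is.

Choose a small constant $\eta>0$. For $|\theta|\ge\eta$, it follows that $M_\theta^+(a)-M_0^+(a)\le-cn$. For $|\theta|<\eta$, both $M_\theta^+(a)$ and $M_0^+(a)$ are positive, and the maximizer $r$ in $M_\theta(a)$ lies in $[1/2,3]$. By (13),

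$$M_\theta^+(a)-M_0^+(a)\le N_\theta(r)-N_0(r)\le-cn|\theta|^2+C\{(n|\theta|L)^{1/2}+L\}.$$

Integrating over all levels gives

$$\ell_n(\theta)-\ell_n(0)\le-cn\bar\theta^2+CL\{(n\bar\theta L)^{1/2}+L\}.$$

This proves the first assertion. From now on, let $|\theta|\le\rho_n$.

*The peak and the tails.* Maximizing radii decrease with the level. For $a\in[g(t_1),g(0)]$ they are at most $2t_1$, by Lemma 3. Hence (12) and (14) give

$$|M_\theta^+(a)-M_0^+(a)|\le C\{n|\theta|^2+(nt_1^{d-1}|\theta|L)^{1/2}+L\}.$$

These levels have measure $O(t_1^\beta)$.

For $a\in[a_0,g(t_2)]$, the maximizing radii are at least $t_2-Uw(t_2)$. Within $\rho_n$ of such radii, $p\le Cn^{-2/5}$ and $p\psi=(p\iota)^{1/2}\le Cn^{-1/5}$. The corresponding bound is $C\{n^{4/5}|\theta|^2+(n^{3/5}|\theta|L)^{1/2}+L\}$. Together the two ranges contribute

$$o(n|\theta|^2)+O(L^{3/2}n^{3/10}|\theta|^{1/2}+L^2)=o(n^{1/9}+n|\theta|^2).$$

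*Poissonization.* By Lemma 3, what remains is $\int_T\{M_\theta(g(t))-M_0(g(t))\}\psi\,dt$. Put $M_\theta^\Pi(a)=\max_r\{\Pi(A_\theta(r))-nav(r)\}$ and $m=|n'-n|$.

The maxima $M_\theta(g(t))$ and $M^\Pi_\theta(g(t)n'/n)$ are both attained in $W_t$. Their objective functions differ by $(n'-n)\{F_\theta(r)-g(t)v(r)\}$ plus or minus the centered count of $m$ points. Over $r\in W_t$ and $|\theta|\le\rho_n$, this difference has oscillation at most

$$C\{mp\psi U^2w^2+(mpUwL)^{1/2}+L\}.$$

The integral of this bound against $\psi\,dt$ is at most $L^C\{(n^{-1/6}+n^{1/12})I_{1/3}+1\}=o(n^{1/9})$.

Removing the factor $n'/n$ shifts the range of $\log a$ by $O((L/n)^{1/2})$. This costs $o(1)$, because (12) and (14) give $|M_\theta^\Pi-M_0^\Pi|\le n^{1/3}L^C$ at every level. Finally, $M_\theta^\Pi(g(t))=Q_\theta(t)$ by Lemma 3. ∎

**Lemma 5.** *Uniformly for $|\theta|\le\rho_n$,*
$$EV_n(\theta)=-\frac{nI_1}{2d}\theta^\top\Sigma\theta+o(n|\theta|^2)+O(L^3).$$

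**Proof.** The process $r\mapsto\Pi(A_\theta(r))$ has the law of $\mathcal N(nF_\theta(r))$, where $\mathcal N$ is a unit Poisson process. To compute expectations, we may use the same $\mathcal N$ for $\theta$ and for $0$. In this coupling, $Q_0(t)-Q_\theta(t)$ lies between the infimum and the supremum over $W_t$ of $\mathcal N(nF_0(r))-\mathcal N(nF_\theta(r))$.

Outside an event of probability $n^{-D}$, every increment of $\mathcal N$ over a subinterval of $[0,n]$ of length $x$ equals $x+O((xL)^{1/2}+L)=x+O(x/L+L^2)$. So $E\{Q_0(t)-Q_\theta(t)\}$ lies between the extreme values of $n(F_0-F_\theta)$ on $W_t$, up to an error $O(np\psi|\theta|^2/L+L^2)$.

By (12), these extreme values are at most $Cnp\psi|\theta|^2$. For fixed $t$, the window shrinks to $\{t\}$ and (13) applies. Multiply by $\psi$ and use dominated convergence. ∎

Let $|\theta|,|\theta'|\le\rho_n$, and put $\delta=|\theta-\theta'|$ and $\Delta(t)=Q_\theta(t)-Q_{\theta'}(t)$. Points with $|\varepsilon|<t-2Uw$ contribute equally to the two maxima. Thus $\Delta(t)$ depends only on points with $||\varepsilon|-t|\le2Uw$. Since $|w'|\le Cw/b=o(1/U)$, the variables $\Delta(t)$ and $\Delta(t')$ are independent when $|t'-t|>5Uw(t)$.

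**Lemma 6.** *Let $\nu=1/(100k)$. Uniformly for $|\theta|,|\theta'|\le n^{-4/9+\nu}$ and $\delta\ge n^{-4/9-\nu}$,*

$$\operatorname{Var}\{V_n(\theta)-V_n(\theta')\}=n^{2/3}\{\lambda I_{2/3}\kappa(\theta-\theta')+o(\delta)\},$$
$$\int_T\int_T|\operatorname{Cov}(\Delta(t),\Delta(t'))|\,\psi(t)\psi(t')\,dt'dt\le Cn^{2/3}\delta.$$

**Proof.** Fix $t\in T$ and $t'=t+ws\in T$ with $|s|\le5U$. Call an error *negligible* if it is $O(n^{-c}(np\delta)^{1/2})$, uniformly in these choices. By (11), $(np\delta)^{1/2}\ge n^{0.07}$.

For $|r-t|\le10Uw$, use the coordinate

$$x=x(r)=\frac{F_0(r)-F_0(t)}{pw}=\frac{r-t}w+O(U^2w/b).$$

We shall couple $\Pi$ and $\mathcal W$ so that, outside an event of probability $n^{-D}$, for all these $r$ and for $\vartheta\in\{\theta,\theta'\}$,

$$\Pi(A_\vartheta(r))-\Pi(A_0(t))-ng(t')\{v(r)-v(t)\}=(npw)^{1/2}\{B_{\vartheta/w}(x)+sx-x^2/2\}\tag{15}$$

up to a negligible error.

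*The mean.* We have $np\psi w^2=(npw)^{1/2}$. By Taylor expansion and (12), the mean of the left side of (15) is

$$(npw)^{1/2}\{sx-x^2/2+O(U^3w/b+|\vartheta|^2/w^2)\}.$$

Both errors are negligible, because

$$\frac{w^3}{b^2\delta}=\frac1{n\iota b^2\delta}\le Cn^{-7/45+\nu},\qquad\frac{|\vartheta|^4}{w^3\delta}\le Cn^{-1/3+5\nu}.$$

*The centered counts.* The mark $\omega=Z^\top\varepsilon/|\varepsilon|$ is independent of $|\varepsilon|$. Near the radius $t$,
$$|\varepsilon-Z\vartheta|=|\varepsilon|-\vartheta\cdot\omega+O(|\vartheta|^2/t).$$
Partition the unit ball of $\mathbb R^k$ into $O(n^{0.03})$ cells of diameter at most $n^{-3\nu}$. Let $\bar\omega$ be a fixed point of the cell containing $\omega$.

The set $\{|\varepsilon|\le r+\vartheta\cdot\bar\omega\}$ differs from $A_\vartheta(r)$ by a set of probability $O(p\delta n^{-\nu})$. The centered counts of the two sets therefore differ by $O((n^{1-\nu}p\delta L)^{1/2}+L)$, which is negligible. This holds uniformly in $r$, by Bernstein's inequality on a grid of polynomial size and monotonicity between grid points.

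Within a cell of $\pi$-measure $\pi_j$, the values $x(|\varepsilon|)$ form a Poisson process with constant rate $npw\pi_j$. Different cells are independent. By Komlós, Major and Tusnády (1976), a centered unit Poisson process on $[0,n]$ can be coupled to within $CL$ of a Brownian motion, outside an event of probability $n^{-D-1}$. Apply this in each cell, on each side of $x=0$, and extend the resulting Brownian motions to a white noise $\mathcal W$. The total error is $O(n^{0.03}L)$, which is negligible.

The centered left side of (15) has now been replaced by

$$(npw)^{1/2}\,\mathcal W\big(1\{y\le x(r+\vartheta\cdot\bar\omega)\}-1\{y\le0\}\big).$$

By (11), $x(r+\vartheta\cdot\bar\omega)=x(r)+\vartheta\cdot\omega/w+O(n^{-\nu}\delta/w)$. So the white noise term differs from $B_{\vartheta/w}(x)$ by a Gaussian process with variance $O(n^{-\nu}\delta/w)$ and increment variance $O(|x-x'|)$. Its supremum over $|x|\le CU$ is $O((Ln^{-\nu}\delta/w)^{1/2})$ outside an event of probability $n^{-D}$. This proves (15).

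*The covariance.* Except with probability $Ce^{-cU^3}$, the right side of (15) attains its maximum over $\mathbb R$ in $|x-s|\le U/2$. This interval lies inside $x(W_{t'})$. Take maxima in (15), for this $s$ and for $s=0$. By (7) and Lemma 1,

$$\operatorname{Cov}(\Delta(t),\Delta(t+ws))=np\delta\{\Gamma_h(s)/|h|+O(n^{-c})\},\qquad h=(\theta-\theta')/w.$$

Here $h\to0$ uniformly, $\psi(t+ws)=(1+o(1))\psi$, and $np\psi^2w=n^{2/3}\iota^{2/3}$. Integrating in $s$ and $t$ and using Lemma 1 proves the second assertion.

For the first, pass to a subsequence along which $(\theta-\theta')/\delta$ converges. Then apply Lemma 2, continuity of $\kappa$, and dominated convergence with the bound $C\iota(t)^{2/3}e^{-c|s|}$. ∎

**Proof of the Theorem.** We divide the integral into blocks, as Groeneboom, Hooghiemstra and Lopuhaä (1999) did for the $L_1$ error of the Grenander estimator. Cut $T$ into consecutive intervals of length $10Uw$, with $w$ evaluated at the left endpoint. Merge the last incomplete interval with its neighbor. Let $\zeta_j$ be the integral of $\Delta\psi$ over the $j$th interval. The sequence $(\zeta_j)$ is 1-dependent, jointly for all $\theta,\theta'$.

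On $\Omega_n$, (12) and (14) give

$$|\Delta(t)|\le C\{np\psi\rho_n\delta+(np\delta L)^{1/2}+L\}\le L^C\{(np\delta)^{1/2}+1\}.\tag{16}$$

The same bound holds for $\|\Delta(t)\|_q$ for each fixed $q$. Hence, for $q\ge2$,

$$\sum_jE|\zeta_j|^q\le L^C\int_T\{(n\iota\delta)^{q/2}+\psi^q\}w^{q-1}dt\le L^C\{(n^{2/3}\delta)^{q/2}n^{-(q-2)/6}+1\}.\tag{17}$$

For $|h|\le n^{4/9}\rho_n$, put $S_n(h)=n^{-1/9}(V_n-EV_n)(n^{-4/9}h)$. Lemmas 4 and 5 show that, on $\Omega_n$ and uniformly in this range,

$$\mathbb L_n(h)=S_n(h)-\frac{I_1}{2d}h^\top\Sigma h+o(1+|h|^2).\tag{18}$$

*Finite-dimensional distributions.* By Lemma 6 and polarization, the covariances of $S_n$ converge to those specified for $\mathbb G$. Thus $\mathbb G$ exists. It has a continuous version because $\kappa(h)\le C|h|$.

For a sum of centered 1-dependent variables with total variance one, the Kolmogorov distance to the normal law is at most a constant times the sum of the absolute third moments (Chen and Shao (2004)). For a fixed linear combination of values of $S_n$, that sum is $O(L^Cn^{-1/6})$ by (17). Hence the finite-dimensional distributions converge.

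*Tightness.* Fix $q>10k$. For $1\le K\le n^{4/9}\rho_n$, $|h|,|h'|\le K$ and $|h-h'|\ge1/n$, we claim that

$$\|S_n(h)-S_n(h')\|_q\le CK^{1/2}|h-h'|^{1/10}.\tag{19}$$

Apply Rosenthal's inequality separately to the odd and even blocks. It bounds the left side by

$$Cn^{-1/9}\Big\{\Big(\sum\operatorname{Var}\zeta_j\Big)^{1/2}+\Big(\sum E|\zeta_j|^q\Big)^{1/q}\Big\}.$$

If $K\le n^\nu$ and $|h-h'|\ge n^{-\nu}$, this is at most $C|h-h'|^{1/2}$, by Lemma 6 and (17). Otherwise, (17) alone gives the bound $L^C(|h-h'|^{1/2}+n^{-1/9})$. In the first term, the logarithms are absorbed by $K^{1/10}$ or by $|h-h'|^{2/5}$. The second term is at most $C|h-h'|^{1/10}$. This proves (19).

Now apply dyadic chaining down to a grid with mesh between $1/n$ and $2/n$. The maximum of $|S_n|$ over grid points in $|h|\le K$ has expectation at most $CK^{3/5}$. For fixed $K$, the process is also asymptotically equicontinuous on the grid. By (16), rounding to the grid changes $S_n$ by $O(L^Cn^{-1/9})$ on $\Omega_n$. With (18), this proves $\mathbb L_n\Rightarrow\mathbb L$.

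*The maximizer.* Apply Markov's inequality on the shells $2^jK<|h|\le2^{j+1}K$, and use Lemma 4 beyond $n^{4/9}\rho_n$. For large $K$ this gives

$$\limsup_nP\Big(\sup_{|h|>K}\mathbb L_n(h)\ge-1\Big)\le C\sum_{j\ge0}(2^jK)^{-7/5}\le CK^{-7/5}.\tag{20}$$

Since $\mathbb L_n(0)=0$, the sequence $n^{4/9}\hat\theta_n$ is tight.

The process $\mathbb L$ is continuous, tends to $-\infty$ at infinity, and has nondegenerate Gaussian increments. It therefore has a unique maximizer almost surely (Kim and Pollard (1990), Lemmas 2.5 and 2.6). The argmax continuous mapping theorem and (20) give the stated joint convergence. ∎

**Proof of Theorems 1 and 2.** Take $Z$ to be the identity matrix. Then $\pi$ is uniform on the sphere and $\mathbb G=\sigma\mathbb B$ in law. Rescaling $h$ by $(2d\sigma/I_1)^{2/3}$ gives the constants in Theorem 2. ∎

**Proof of Corollary 2.** The calculation in Proposition 1, with no penalty and with $X_j$ deleted, shows that

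$$\log\mathcal L_j=\int_0^\infty\big[M_{X_j}(a)-1-(n-1)1\{a<1\}\big]\frac{da}a$$

up to a constant depending only on $n$.

With probability tending to one, $v(|X_i-X_j|)\ge n^{-3}$ for all $i\ne j$. In that case $M_{X_j}(a)=1$ for $a\ge n^3$. With $\alpha=n^{-4}$, it follows that

$$M^+_{X_j}(a)=M_{X_j}(a)-1+(1-na\alpha)_+$$

for every $a$. Thus $\log\mathcal L_j$ equals $\Lambda_n(X_j)$ plus a constant, and $\Lambda_n-\ell_n=O_p(1)$ uniformly.

If $d\le2$, then $n^{1-4d/9}\to\infty$, so the points $n^{4/9}(X_j-\mu)$ become dense in every compact set. By (20) and asymptotic equicontinuity, the modified likelihood estimator satisfies (2). Theorem 2 therefore applies to it.

For the "Bayes" estimator, fix $\eta>0$. The limit process has a unique maximizer. So, by Theorem 1 and (20), there is $c>0$ such that the following holds with limiting probability at least $1-\eta$: every $X_j$ farther than $\eta n^{-4/9}$ from the modified likelihood estimator has $\mathcal L_j/\max_i\mathcal L_i\le\exp(-cn^{1/9})$. There are at most $n$ such observations, and $\max_j|X_j-\mu|\le n^C$ with probability tending to one. Hence the two estimators differ by $o_p(n^{-4/9})$. ∎
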